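\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Competition and Cooperation under Catastrophes:\\ When mean field impulse control problems have threshold solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long term average harvesting in a market whose price depends on the mean harvesting rate. The stock is a one-dimensional diffusion interrupted at Poisson times by catastrophes $x\mapsto\Gamma(x)\le x$, where $\Gamma$ is a random continuous nondecreasing map. Mean upward passage times are assumed finite and superlinear. Without catastrophes, the mean field game and the mean field type control problem are known to have threshold solutions. We determine the maps $\Gamma$ for which this remains true. Threshold solutions exist for all unimodal net growth rates, volatilities, restart levels, fixed costs and decreasing price functions if and only if $\E(v-\Gamma(x))^+$ is constant in $x\ge v$ for every $v$. If the growth rates are also required to be concave, the necessary and sufficient condition is that these functions are convex. This covers proportional losses of arbitrary distribution. In both cases, for a nonincreasing price function, the threshold equilibrium is unique and its threshold is at most the cooperative one.
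\end{abstract}

\section{Introduction}

A large population of small agents can be modelled in two ways. In a mean field game \cite{HMC,LL}, each agent responds optimally to an aggregate that he cannot influence. In mean field type control, the agents agree on a strategy and take its effect on the aggregate into account. Models in which both problems can be solved and compared are rare.

Christensen, Neumann and Sohr \cite{CNS} found such a model in the stochastic Faustmann problem. A forest stand grows as a diffusion with unimodal drift and can be cut back to a given level at a fixed cost. The price of wood decreases with the average harvesting rate. They prove that there is exactly one equilibrium of threshold type, that a threshold strategy solves the cooperative problem among stationary strategies, and that the cooperative threshold is at least the competitive one. Helmes, Stockbridge and Zhu \cite{HSZ}, building on \cite{HSZ2}, extend the two existence results to nonstationary strategies, a running reward and a freely chosen restart level. Their drift is first increasing and then concave. Both analyses rest on the scale function and the speed measure, and so require continuous paths.

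Forests, however, are exposed to fire, storms and pests, and this risk has long been part of rotation models \cite{Reed,Loisel}. For a single agent, threshold rules in the presence of jumps are known in several settings. The closest is that of Alvarez and Rakkolainen \cite{AR}, who treat discounted problems with proportional downward jumps through a concave--convex shape of the increasing fundamental solution. For L\'evy processes, see \cite{Loeffen,APP} in the discounted case and \cite{CS} in the long term average case.

In this paper we add catastrophes $x\mapsto\Gamma(x)$ of finite intensity to the mean field model. The decisive quantity turns out to be the expected shortfall below a level $v$,
\[
P_v(x)=\E\,(v-\Gamma(x))^+,\qquad x\ge v .
\]
Under the standing conditions of Section \ref{sec:model}, we prove existence of threshold solutions to both problems in two cases. In the first, the net growth rate is unimodal, there is no running reward, and all $P_v$ are constant. This contains the model of \cite{CNS}. In the second, the net growth rate and the running reward are first increasing and then concave, as in \cite{HSZ}, and all $P_v$ are convex. Optimality holds among all strategies, and the restart level may be prescribed or chosen from an interval. For nonincreasing price functions we also obtain uniqueness of the threshold equilibrium and the comparison of thresholds.

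We then show that neither condition on $P_v$ can be weakened. For \emph{every} damage map that violates one of them, we construct a model with a unimodal, respectively concave, growth rate in which thresholds fail. In particular, under proportional losses concave growth is enough, but unimodal growth is not. We do not treat the stock-dependent prices of \cite[Section 7]{CNS}, nor the bounded state spaces and restarts from an entrance boundary that \cite{HSZ} allows.

The reduction of the mean field problems to problems with a fixed price follows the fixed point and Lagrange arguments of \cite{CNS,HSZ}. The main work lies in the shape result on which this reduction depends, Theorem \ref{thm:shape}, and in its converse. For diffusions the shape can be read off from an explicit formula. We replace the formula by a coupling and a concave envelope argument. The use of envelopes goes back to Alvarez, Lasry and Lions \cite{ALL}. Concavity of downward jump sizes appears as a sufficient condition for convexity of option prices in Ekstr\"om and Tysk \cite{ET}.

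Section \ref{sec:model} sets up the model. Section \ref{sec:prelim} proves the shape result and solves the problem with a fixed price, using a verification argument given in Appendix \ref{app}. Sections \ref{sec:game} and \ref{sec:control} treat the game and the control problem, and Section \ref{sec:comp} compares them. Section \ref{sec:nec} proves necessity, and Section \ref{sec:ex} works out a logistic model.

\section{Model and Standing Assumptions}\label{sec:model}

We first describe the dynamics and the two problems, and then list the hypotheses.

\subsection{The Model}

Let $\R_+=(0,\infty)$, and let $\mu:\R_+\to\R$ and $\sigma:\R_+\to\R_+$ be continuous. We suppose that the diffusion
\[
dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dB_t
\]
does not leave $\R_+$ in finite time. A \emph{damage map} is a random continuous nondecreasing function $\Gamma:\R_+\to\R_+$ with $\Gamma(x)\le x$. The uncontrolled stock $X$ moves like $Y$ between the points of a Poisson process of rate $\lambda>0$. At each of these points an independent copy of $\Gamma$ is applied to it. The choice $\Gamma(x)=x$ gives a diffusion. The generator and the \emph{net growth rate} are
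\[
Lf(x)=\tfrac12\sigma^2(x)f''(x)+\mu(x)f'(x)+\lambda\E[f(\Gamma(x))-f(x)],\qquad
b(x)=\mu(x)-\lambda\E[x-\Gamma(x)].
\]
We write $T_y=\inf\{t\ge0:X_t\ge y\}$.

Let $A\subset\R_+$ be the set of permitted restart levels. A \emph{strategy} $R$ is defined on any filtered space carrying the driving noise. It consists of stopping times $\tau_n\uparrow\infty$, possibly infinite, and $\mathcal F_{\tau_n}$-measurable levels $w_n\in A$. At time $\tau_n$ the stock $X^R$ is cut from its current value $x_n$ to $w_n\le x_n$. A harvest that coincides with a catastrophe takes place after it. Put
\[
H_t=\sum_{\tau_n\le t}(x_n-w_n),\qquad N_t=\#\{n:\tau_n\le t\}.
\]
The initial state is fixed and arbitrary. Given a fixed cost $K>0$, a running reward $c$ and a price $p\ge0$, the harvesting rate and the reward of $R$ are
\[
\kappa(R)=\limsup_{t\to\infty}\frac{\E H_t}{t},\qquad
J(R,p)=\liminf_{t\to\infty}\frac1t\,\E\Big[\int_0^tc(X^R_s)\,ds+pH_t-KN_t\Big].
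\]
If the population uses $Q$, the price is $\varphi(\kappa(Q))$. We call $Q$ an \emph{equilibrium} if
\[
J(Q,\varphi(\kappa(Q)))\ge J(R,\varphi(\kappa(Q)))\quad\text{for all strategies }R.
\]
The \emph{mean field type control problem} is to maximize $J(R,\varphi(\kappa(R)))$ over all strategies.

For $w\in A$ and $y>w$, the \emph{threshold strategy} $R(w,y)$ cuts the stock to $w$ whenever it is at least $y$. We count the strategy $R_\infty$ that never harvests as the threshold strategy with $y=\infty$.

\subsection{Assumptions}

The following assumptions are in force except in Section \ref{sec:nec}.

\begin{assumption}\label{a:process}
$\E_xT_y<\infty$ for all $x<y$, and $\E_1T_y/y\to\infty$ as $y\to\infty$. The function $b$ is bounded above on $\R_+$ and bounded on $(0,1]$.
\end{assumption}

\begin{assumption}\label{a:reward}
The function $c\ge0$ is continuous, bounded and nondecreasing, and $\varphi:[0,\infty)\to\R_+$ is continuous. The set $A$ is a single point or an interval that is closed in $\R_+$. If $\inf A=0$, then $\E_xT_1\to\infty$ as $x\to0$.
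\end{assumption}

\begin{assumption}\label{a:shape}
There is $\hat x\in\R_+$ such that $b$ is nondecreasing on $(0,\hat x]$, and strictly increasing there unless $A$ is a single point. Moreover, one of the following holds.
\begin{enumerate}
\item[(U)] $b$ is strictly decreasing on $[\hat x,\infty)$, $c=0$, and $P_v$ is constant on $[v,\infty)$ for every $v>0$.
\item[(C)] $b$ and $c$ are concave on $[\hat x,\infty)$, and $P_v$ is convex on $[v,\infty)$ for every $v>0$.
\end{enumerate}
\end{assumption}

We add four comments.

1. The local martingale $X^R_t+H_t-\int_0^tb(X^R_s)ds$ is bounded below on bounded time intervals. Hence $\E H_t<\infty$ and $\kappa(R)\le\sup b$, and $J$ is well defined in $[-\infty,\infty)$.

2. The main model of \cite{CNS} is case (U) with $\Gamma(x)=x$ and $A=\{y_0\}$. There the derivative of $\E_1T_y$ is the scale density at $y$ times the speed measure of $(0,y]$, which tends to infinity. The drift is bounded near $0$ because it is nondecreasing and positive there. (If $\mu\le0$ on $(0,y]$, the stopped process would be a supermartingale and could not reach $y$ almost surely.)

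3. All $P_v$ are constant exactly when there is a random level $Z\in(0,\infty]$ such that each $\Gamma(x)$ has the law of $\min(x,Z)$. To see this, differentiate in $v$. An example is a fire followed by replanting.

4. All $P_v$ are convex if $\Gamma$ is concave, for instance if $\Gamma(x)=\Theta x$ with a random $\Theta\in(0,1]$. For the capped loss $\Gamma(x)=\max(x/2,x-1)$, the function $P_{3/2}$ is not convex.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal B$ be the space of continuous functions on $\R_+$ that are bounded on $(0,1]$. Since $X$ has no upward jumps, the strong Markov property shows that each $f\in\mathcal B$ has a potential $G_f$, determined by $G_f(1)=0$ and
\[
G_f(y)-G_f(x)=\E_x\int_0^{T_y}f(X_t)\,dt,\qquad x\le y .
\]
Put $\xi=G_1$. By the renewal reward theorem, the long term average of $f$ when the stock is always cut from $y$ to $w$ is
\[
\langle f\rangle_{w,y}=\frac{G_f(y)-G_f(w)}{\xi(y)-\xi(w)} .
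\]
The first lemma uses only that the mean passage times are finite and that $b\in\mathcal B$.

\begin{lemma}\label{lem:pot}
Let $f\in\mathcal B$.
\begin{enumerate}[(i)]
\item $G_f\in C^2$, $\E|G_f(\Gamma(x))|<\infty$ for all $x$, and $LG_f=f$.
\item If $F\in C^2$ is bounded on $(0,1]$ and $LF\in\mathcal B$, then $G_{LF}=F-F(1)$.
\item $\xi'>0$. The function $h_f:=G_f'/\xi'$ satisfies $\inf_{(0,x]}f\le h_f(x)\le\sup_{(0,x]}f$, and $h_b=1/\xi'$.
\item If $f$ is nondecreasing on $(0,a]$, then so is $h_f$. If in addition $x<y\le a$ and $f(x)<f(y)$, then $h_f(x)<h_f(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $f\ge0$. Then $G=G_f$ and $j(x)=\E G(\Gamma(x))\in[-\infty,G(x)]$ are nondecreasing. Let $\zeta$ be the exit time of $Y$ from an interval $(x_1,x_2)$ with $0<x_1<x_2<\infty$. Stopping $X$ at the exit or at the first catastrophe, whichever comes first, gives
\[
G(x)=\E_x\Big[e^{-\lambda\zeta}G(Y_\zeta)+\int_0^\zeta e^{-\lambda t}(\lambda j-f)(Y_t)\,dt\Big],\qquad x_1<x<x_2 .
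\]
If $j(x_2)=-\infty$, the right side would be $-\infty$. So $j$ is finite, and hence locally bounded. The Green function representation of the right side \cite[Chapter II]{BS} shows that $G$ is continuous. Then $j$ is continuous by dominated convergence. The same representation now gives $G\in C^2$ and $\frac12\sigma^2G''+\mu G'-\lambda G=f-\lambda j$.

(ii) This is Dynkin's formula, since $F$ and $LF$ are bounded on $(0,y]$ and $\E_xT_y<\infty$.

(iii) Taking left derivatives in the definition gives $\xi'(x)\inf_{(0,x]}f\le G_f'(x)\le\xi'(x)\sup_{(0,x]}f$. By (ii) with $F(x)=x$ we have $G_b'=1$. The claims follow.

(iv) Let $x<y<z\le a$. Let $X^1$ start in $x$ and be cut from $y$ to $x$, and let $X^2$ start in $y$ and be cut from $z$ to $y$. Give them the same catastrophes. Let them diffuse independently while they differ, and together from a meeting until the next harvest. Since $\Gamma$ is nondecreasing and $X^2$ restarts at $y\ge X^1$, we have $X^1\le X^2$ at all times. Hence $\langle f\rangle_{x,y}\le\langle f\rangle_{y,z}$. So $G_f$ is a convex function of $\xi$ on $(0,a]$, and $h_f$ is nondecreasing there.

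Suppose that $h_f$ equals a constant $\eta$ on $[x,y]$. Then $V=\eta\xi-G_f$ is nondecreasing on $(0,y]$ and constant on $[x,y]$. On $[x,y]$ the function $\eta-f=LV=\lambda(\E V(\Gamma(\cdot))-V(y))$ is therefore nondecreasing, which forces $f(x)=f(y)$.
\end{proof}

For $p\ge0$ define
\[
\theta_p=h_{pb+c}=p/\xi'+h_c .
\]
This is the reward rate, before fixed costs, of harvesting in an infinitesimally narrow band. Our aim is to show that $\theta_p$ is unimodal.

Call a continuous function on a subinterval of $\R_+$ a \emph{hump} if it has the following two properties. To the left of $\hat x$ it is nondecreasing, and strictly increasing unless $A$ is a single point. To the right of $\hat x$ it is strictly decreasing in case (U) and concave in case (C). A hump is nondecreasing up to some point, possibly an endpoint, and strictly decreasing afterwards. The hypothesis on $P_v$ enters only through the next lemma.

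\begin{lemma}\label{lem:hump}
Let $\Psi$ be concave and nondecreasing on $\R_+$, with $\Psi=0$ on $[u,\infty)$ and $\E\Psi(\Gamma(u))>-\infty$. Then for every $q>0$ the function $qb+c+\lambda\E\Psi(\Gamma(\cdot))$ is a hump on $[u,\infty)$.
\end{lemma}

\begin{proof}
With the measure $\nu=-\Psi''$ we have $\Psi(x)=-\int_{(0,u]}(v-x)^+\nu(dv)$. Thus
\[
\E\Psi(\Gamma(x))=-\int_{(0,u]}P_v(x)\,\nu(dv),\qquad x\ge u.
\]
This function is finite, continuous and nondecreasing. It is constant in case (U) and concave in case (C).
\end{proof}

\begin{lemma}\label{lem:concave}
Let $p>0$ and $r=pb+c$. Suppose that $\theta_p$ is nondecreasing on $(0,y]$, and put $\eta=\theta_p(y)$. Then $V=\eta\xi-G_r$ is nondecreasing and concave on $(0,y]$.
\end{lemma}

\begin{proof}
For every $q\ge0$,
\begin{equation}\label{eq:slope}
V'-q=\xi'\,(\eta-\theta_{p+q}).
\end{equation}
With $q=0$ we get $V'\ge0$ on $(0,y]$ and $V'(y)=0$. Let $a=\min(\hat x,y)$, $x\le a$ and $q=V'(x)$. Then $\theta_{p+q}(x)=\eta$, and $\theta_{p+q}$ is nondecreasing on $(0,a]$ by Lemma \ref{lem:pot}(iv). So $V'\ge q$ on $(0,x]$. This proves that $V$ is concave on $(0,a]$.

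Let $\hat V$ be the least concave majorant of $V$ on $(0,y]$, and let $D=\hat V-V$. Since $V\le\hat V\le V(y)$, the function $\hat V$ is nondecreasing and continuous, and $D(y)=0$. Also $D(0+)=0$. Indeed, if $V'(0+)=\infty$, the tangent to $V$ at any sufficiently small $x$ majorizes $V$. Otherwise $V'$ is bounded and $\hat V(x)\le V(0+)+x\sup V'$.

Suppose that $d=\max D>0$. Let $(x_1,x_2)$, with $0\le x_1<x_2\le y$, be a component of $\{D>0\}$ that contains a maximum point. On it, $\hat V$ agrees with an affine function $l$ of slope $q\ge0$, and $l\ge V$ on $(0,y]$. Put $\Psi=\hat V-l$ on $(0,x_2]$ and $\Psi=0$ beyond. Then $\Psi$ is concave, nondecreasing and zero to the right of $x_1$, and $\Psi\ge V-l$ on $(0,x_2]$. By Lemmas \ref{lem:pot}(i) and \ref{lem:hump},
\[
F=r+qb+\lambda\E\Psi(\Gamma(\cdot))
\]
is a hump on $I=[x_1,x_2]\cap\R_+$. (If $x_1=0$, then $\Psi=0$.) Inserting $V=l+\Psi-D$ into $LV=\eta-r$ gives
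\begin{equation}\label{eq:LD}
LD=F-\eta\quad\text{on }I,
\end{equation}
with one-sided derivatives at the endpoints.

We claim that $F\ge\eta$ on $I$. At an endpoint of $I$ that lies in $(0,y)$, the function $l-V\ge0$ vanishes, so $D'=0$ there. If $x_2=y$, then $0\ge D'(y)=q\ge0$, so again $D'=0$. At each positive endpoint we therefore have $D=D'=0$ and $D''\ge0$. As $D\ge0$ everywhere, $LD\ge0$ and hence $F\ge\eta$ at that point. If $x_1=0$, then $D=l-V$ is convex and positive near $0$, with $D(0+)=0$. So $V'\le q$ near $0$, and \eqref{eq:slope} and Lemma \ref{lem:pot}(iii) give $F=r+qb\ge\theta_{p+q}\ge\eta$ near $0$. Since $F$ is a hump, the claim follows.

By \eqref{eq:LD}, the function $e=d-D\ge0$ now satisfies
\[
\tfrac12\sigma^2e''+\mu e'-\lambda e\le Le\le0\quad\text{on }(x_1,x_2),
\]
and it vanishes at an interior point. The strong maximum principle \cite[Chapter 1]{PW} gives $e=0$ on $(x_1,x_2)$. This contradicts $D(x_2)=0$.
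\end{proof}

\begin{thm}\label{thm:shape}
For every $p>0$ there is $x_*\in[\hat x,\infty]$ such that $\theta_p$ is nondecreasing up to $x_*$ and strictly decreasing afterwards. Unless $A$ is a single point, $\theta_p$ can be constant on a nondegenerate interval only at its maximal value. Moreover, as $x\to\infty$, we have $\xi'(x)\to\infty$ and $\theta_p(x)\to\bar c:=\sup h_c$.
\end{thm}

\begin{proof}
Let $r=pb+c$, and let $x_*$ be the supremum of all $y$ such that $\theta_p$ is nondecreasing on $(0,y]$. By Lemma \ref{lem:pot}(iv), $x_*\ge\hat x$.

Consider a finite $u\le x_*$ with $\theta_p'(u)=0$. Put $\eta=\theta_p(u)$ and $V=\eta\xi-G_r$. By \eqref{eq:slope}, $V'(u)=V''(u)=0$. So $\Psi(x)=V(\min(x,u))-V(u)$ is $C^2$, and it is concave and nondecreasing by Lemma \ref{lem:concave}. The continuous function
\[
\tilde r=r+L\Psi
\]
equals $\eta$ on $(0,u]$, and it is a hump on $[u,\infty)$ by Lemma \ref{lem:hump}. (Concavity of the generator beyond a barrier is used similarly in \cite{APP}.) Lemma \ref{lem:pot}(ii) applies to $\Psi-V$, which is constant near $0$, and $G_{LV}=V$. Hence $G_{L\Psi}'=\Psi'$, and
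\begin{equation}\label{eq:replace}
\theta_p=h_{\tilde r}\quad\text{on }[u,\infty).
\end{equation}

If $x_*<\infty$, then $\theta_p'(x_*)=0$ and we take $u=x_*$. If $\tilde r$ were nondecreasing up to a point beyond $x_*$, the same would hold for $\theta_p$, by \eqref{eq:replace} and Lemma \ref{lem:pot}(iv). So the hump $\tilde r$ is strictly decreasing on $[x_*,\infty)$. Lemma \ref{lem:pot}(iv), applied to $-\tilde r$, shows that $\theta_p$ is strictly decreasing there.

Next let $A$ be nondegenerate and let $\theta_p=\eta$ on $[u,u']$, where $u<u'\le x_*$. Then $h_{\tilde r}=\eta$ on $(0,u']$, so $\tilde r=LG_{\tilde r}=\eta$ there. A hump that is constant on $[u,u']$ must in this case be concave and nonincreasing on $[u,\infty)$. By \eqref{eq:replace}, $\theta_p$ is nonincreasing on $[u,\infty)$, so $\eta=\max\theta_p$.

Finally, the first assertion with $c=0$ shows that $\xi'$ is eventually monotone. Since $\xi(y)/y\to\infty$, it tends to infinity. The function $h_c$ is bounded and nondecreasing, so $\theta_p\to\bar c$.
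\end{proof}

We turn to the problem with a fixed price. For $R=R(w,y)$ put
\[
z(R)=\frac{y-w}{\xi(y)-\xi(w)},\qquad k(R)=\frac{K}{\xi(y)-\xi(w)}-\langle c\rangle_{w,y},
\]
and note that $-k(R)<h_c(y)\le\bar c$. Put $z(R_\infty)=0$ and $k(R_\infty)=-\bar c$. Define
\[
\rho(p)=\sup\{pz(R)-k(R):R\text{ a threshold strategy}\},\qquad p\ge0 .
\]
Since $0\le z\le\sup b$, the function $\rho$ is finite, nondecreasing and Lipschitz, with $\rho(0)=\bar c$. The following result is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:ver}
Threshold strategies satisfy $\kappa(R)=z(R)$ and $J(R,p)=pz(R)-k(R)$. Every strategy $R$ satisfies
\begin{equation}\label{eq:dual}
J(R,p)\le\rho(q)+(p-q)\kappa(R)\qquad\text{for all }p,q\ge0 .
\end{equation}
In particular, $\sup_RJ(R,p)=\rho(p)$.
\end{proposition}

\begin{lemma}\label{lem:compact}
Let $R_n$ be threshold strategies with $\sup_nk(R_n)<\infty$. Then there is a threshold strategy $R$ such that, along a subsequence, $z(R_n)\to z(R)$ and $\liminf k(R_n)\ge k(R)$.
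\end{lemma}

\begin{proof}
If $\liminf z(R_n)=0$, take $R_\infty$. Otherwise we may assume $R_n=R(w_n,y_n)$ and $z(R_n)\ge\delta>0$. The bound on $k$ keeps $\xi(y_n)-\xi(w_n)$, and therefore $y_n-w_n$, away from zero. Since $\int_{w_n}^{y_n}(1-\delta\xi')\,dx\ge0$ and $\xi'\to\infty$, the $y_n$ are bounded. Hence $\xi(w_n)\ge\xi(y_n)-y_n/\delta$ is bounded below, and $w_n$ stays away from $0$ by Assumption \ref{a:reward}. So a subsequence of $(w_n,y_n)$ converges to some $(w,y)$ with $w\in A$ and $y>w$.
\end{proof}

\begin{proposition}\label{prop:br}
For each $p\ge0$, exactly one threshold strategy $R_p$ attains $\rho(p)$. Write $y_p$ for its threshold, $z_p=z(R_p)$ and $k_p=k(R_p)$.
\begin{enumerate}[(i)]
\item There is $p_0\in[0,\infty)$ such that $R_p=R_\infty$ exactly for $p\le p_0$. If $c=0$, then $p_0=0$.
\item For $p>p_0$ we have $\{\theta_p>\rho(p)\}=(u_p,y_p)$ for some $u_p\ge0$, and $R_p$ restarts at the point of $A$ nearest to $u_p$.
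\item The map $p\mapsto z_p$ is continuous. On $[p_0,\infty)$, $z_p$ is strictly increasing and $y_p$ is strictly decreasing.
\item If $p>0$, every strategy $R$ with $J(R,p)=\rho(p)$ has $\kappa(R)=z_p$.
\end{enumerate}
\end{proposition}

\begin{proof}
A maximizer exists by Lemma \ref{lem:compact}. Suppose that $R(w,y)$ with $y<\infty$ is one. Then $p>0$, and $(w,y)$ maximizes
\[
I(w',y')=\int_{w'}^{y'}(\theta_p-\rho(p))\,d\xi,\qquad w'\in A,\ y'>w',
\]
with maximal value $K>0$. Thus $\theta_p(y)=\rho(p)$, and $\theta_p>\rho(p)$ somewhere in $(w,y)$. By Theorem \ref{thm:shape}, $\{\theta_p>\rho(p)\}$ is an interval $(u_p,y)$, which determines $y$. Moreover, $\theta_p$ decreases strictly to $\bar c$ on $[y,\infty)$. So $\rho(p)>\bar c$, and $R_\infty$ is not a maximizer. If $A$ is nondegenerate, Theorem \ref{thm:shape} also gives $\theta_p<\rho(p)$ on $(0,u_p)$. Then $I(\cdot,y)$ is strictly increasing before $u_p$ and strictly decreasing between $u_p$ and $y$, which determines $w$.

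This proves uniqueness, (i) and (ii), with $p_0=\max\{p:\rho(p)=\bar c\}$. This number is finite because $z(R(w,y))>0$. It vanishes for $c=0$ because $p(y-w)>K$ for $p>0$ and large $y$.

Continuity of $z_p$ follows from uniqueness, Lemma \ref{lem:compact} and continuity of $\rho$. Let $p_0<p<q$ and $x\ge y_p$. Then
\[
p/\xi'(x)+h_c(x)\le\rho(p)=pz_p-k_p<pz_p+h_c(x),
\]
so $1/\xi'(x)<z_p$. It follows that $\theta_q(x)<\rho(p)+(q-p)z_p\le\rho(q)$, and hence $y_q<y_p$. In particular $R_p\ne R_q$ whenever $p_0\le p<q$. Adding the two strict optimality inequalities gives $(q-p)(z_q-z_p)>0$.

In (iv), inequality \eqref{eq:dual} gives $(q-p)\kappa(R)\le\rho(q)-\rho(p)\le(q-p)z_q$. Now let $q\to p$ from both sides.
\end{proof}

\section{The Mean Field Game}\label{sec:game}

By Proposition \ref{prop:br}, $p\mapsto z_p$ is the supply curve of the market. Equilibria are its intersections with the demand curve.

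\begin{thm}\label{thm:game}
Under Assumptions \ref{a:process}--\ref{a:shape}, there is an equilibrium in threshold strategies. The threshold equilibria are the strategies $R_p$ with
\begin{equation}\label{eq:eq}
p=\varphi(z_p).
\end{equation}
If $\varphi$ is nonincreasing, there is exactly one threshold equilibrium, and every equilibrium has the same harvesting rate, price and reward as this one. Its threshold is finite if and only if $\varphi(0)>p_0$.
\end{thm}

\begin{proof}
If $p$ solves \eqref{eq:eq}, then $R_p$ is an equilibrium by Proposition \ref{prop:ver}. Conversely, let $Q$ be an equilibrium and $p=\varphi(\kappa(Q))>0$. Then $J(Q,p)=\rho(p)$, so $\kappa(Q)=z_p$ by Proposition \ref{prop:br}(iv), and $p$ solves \eqref{eq:eq}. If $Q$ is a threshold strategy, then $Q=R_p$.

The continuous function $p-\varphi(z_p)$ is negative at $0$. It is positive for large $p$, since $z_p$ is bounded. So it has a zero. For nonincreasing $\varphi$ it is strictly increasing, and its value at $p_0$ is $p_0-\varphi(0)$. This gives the remaining claims.
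\end{proof}

\section{The Mean Field Control Problem}\label{sec:control}

Here the variable $q$ in \eqref{eq:dual} serves as a shadow price for the constraint that the harvesting rate has a given value.

\begin{thm}\label{thm:control}
Under Assumptions \ref{a:process}--\ref{a:shape}, the function $z(R)\varphi(z(R))-k(R)$ attains its maximum over the threshold strategies. Each maximizer solves the mean field type control problem among all strategies.
\end{thm}

\begin{proof}
The maximum is attained by Lemma \ref{lem:compact}. Let $R$ be any strategy, and put $\kappa=\kappa(R)$ and $p=\varphi(\kappa)$. We may assume $J(R,p)>-\infty$. It suffices to find a threshold strategy with rate $\kappa$ and at least the same reward. By \eqref{eq:dual},
\begin{equation}\label{eq:lag}
J(R,p)\le p\kappa-k_q+q(z_q-\kappa)\qquad\text{for all }q\ge0 .
\end{equation}
Let $\bar z=\lim_{q\to\infty}z_q$. Since $-k_q\le\bar c$, letting $q\to\infty$ shows that $\kappa\le\bar z$.

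If $\kappa<\bar z$, choose $q$ with $z_q=\kappa$. Then \eqref{eq:lag} reads $J(R,p)\le J(R_q,p)$. If $\kappa=\bar z$, then \eqref{eq:lag} gives $k_q\le p\kappa-J(R,p)$ for all $q$. Lemma \ref{lem:compact}, applied along $q\to\infty$, yields a threshold strategy $R'$ with $z(R')=\kappa$ and $k(R')\le p\kappa-J(R,p)$.
\end{proof}

\section{Computation and Comparison of Solutions}\label{sec:comp}

For a nonincreasing price function, both solutions belong to the family $(R_p)_{p\ge0}$. Write $p^g$, $z^g$ and $y^g$ for the price, rate and threshold of the threshold equilibrium.

\begin{thm}\label{thm:comp}
Let Assumptions \ref{a:process}--\ref{a:shape} hold and let $\varphi$ be nonincreasing. Every threshold strategy that solves the control problem equals $R_q$ for some $q\le p^g$. In particular,
\[
y_q\ge y^g\qquad\text{and}\qquad z_q\le z^g .
\]
Both inequalities are strict if $z^g>0$ and $\varphi$ has a negative derivative at $z^g$.
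\end{thm}

\begin{proof}
If $\kappa(R)>z^g$, then $J(R,\varphi(\kappa(R)))\le J(R,p^g)<\rho(p^g)$ by Proposition \ref{prop:br}(iv). The population can earn $\rho(p^g)$ by using $R_{p^g}$. So an optimal threshold strategy $R$ has $z(R)=z_q$ for some $q\le p^g$. Optimality gives $k(R)\le k_q$, whence $R=R_q$. The inequalities follow from Proposition \ref{prop:br}.

For strictness it suffices to show that $R_{p^g}$ is not optimal. For $p_0<q<p^g$ we have $k_{p^g}-k_q\ge q(z^g-z_q)$, and therefore
\[
\frac{z_q\varphi(z_q)-k_q-\rho(p^g)}{z^g-z_q}\ \ge\ z_q\,\frac{\varphi(z_q)-\varphi(z^g)}{z^g-z_q}-(p^g-q).
\]
As $q\uparrow p^g$, the right side tends to $-z^g\varphi'(z^g)>0$.
\end{proof}

By Proposition \ref{prop:br}, the cost curve $z_q\mapsto k_q$ is strictly convex and has slope $q$ at $z_q>0$. For differentiable nonincreasing $\varphi$, a cooperative solution with finite threshold is thus found from
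\begin{equation}\label{eq:foc}
q=\varphi(z_q)+z_q\varphi'(z_q)
\end{equation}
in place of \eqref{eq:eq}. If in addition $z\varphi(z)$ is concave, the optimal threshold strategy is unique.

\section{Necessity of the Conditions on the Damage Map}\label{sec:nec}

Fix $\lambda>0$ and an arbitrary damage map $\Gamma$. Call the remaining data $(\mu,\sigma,A,K,c,\varphi)$ \emph{standard} if Assumptions \ref{a:process} and \ref{a:reward} hold, $c=0$, $A$ is a single point, $\varphi$ is smooth and strictly decreasing, and $b$ is unimodal. The last condition means that, for some $\hat x\in\R_+$, $b$ is nondecreasing on $(0,\hat x]$ and strictly decreasing on $[\hat x,\infty)$. As in the preceding sections, and unlike in \cite{CNS}, the restart level may lie above $\hat x$. The construction below uses this freedom.

\begin{thm}\label{thm:nec}
The following are equivalent.
\begin{enumerate}[(a)]
\item For all standard data, the game has an equilibrium in threshold strategies.
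\item For all standard data, a threshold strategy solves the control problem.
\item For every $v>0$, the function $P_v$ is constant on $[v,\infty)$.
\end{enumerate}
If (a) and (b) are restricted to standard data with concave $b$, the equivalence holds with ``convex'' in place of ``constant''.
\end{thm}

\begin{proof}
In both versions, (c) implies (a) and (b) by Theorems \ref{thm:game} and \ref{thm:control}. Suppose that (c) fails for some $v$. We construct a model in which $\xi'$ reproduces the shape of $P_v$ to first order. Multiplying $L$ by a constant only rescales time, so we may replace $\lambda$ by any $\varepsilon>0$.

\emph{Step 1: a profile.} There are points $v<x_1<x_2<x_3$ and a continuous, strictly increasing, piecewise linear function $\beta$ on $[0,\infty)$ such that $F=\beta+P_v$ satisfies
\begin{equation}\label{eq:bump}
F(x_1)<\min_{[x_2,x_3]}F,\qquad F(x_3)<F(x_2).
\end{equation}
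Indeed, $P_v$ is continuous and nonincreasing. If it is not constant, choose the points with $P_v(x_3)<P_v(x_2)$, and let $\beta$ be steep on $[x_1,x_2]$ and almost flat on $[x_2,x_3]$. If $P_v$ is not convex, $\beta$ can be taken linear. In that case choose $x_1,x_3$ such that $P_v$ lies strictly above its chord on $(x_1,x_3)$, and take any $x_2$ in between. If $-s_0\le0$ is the slope of the chord, put $\beta(x)=sx$ with $s$ slightly larger than $s_0$.

\emph{Step 2: a diffusion.} For small $\varepsilon>0$, let $L_0f=af''+b_0f'$ with
\[
b_0(x)=\min\{1,(1+x/\varepsilon)/2\}.
\]
Choose $a$ continuous and positive, with $a(x)=x^2/\varepsilon$ on $(0,\varepsilon]$, $a=\varepsilon$ on $[v,\infty)$ and $\int_\varepsilon^va^{-1}dx\le\varepsilon$. This diffusion stays in $\R_+$. Since $\frac12\le b_0\le1$, its mean passage times are finite, and its time potential $\xi_0$ satisfies $1\le\xi_0'\le2$.

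The number $1/\xi_0'(\varepsilon)$ is the mean of $b_0$ over $(0,\varepsilon)$ under the speed measure. It is less than $1$, and by scaling it does not depend on $\varepsilon$. Write $\xi_0'(\varepsilon)=1+\gamma$ with $\gamma>0$. Solving $L_0\xi_0=1$ gives
\[
\xi_0'(x)=1+\gamma\exp\Big(-\int_\varepsilon^x\frac{du}{a(u)}\Big),\qquad x\ge\varepsilon .
\]
Consequently $0\le\xi_0'(x)-1\le\gamma e^{-(x-v)/\varepsilon}$ for $x\ge v$, and as $\varepsilon\to0$,
\begin{equation}\label{eq:put}
\xi_0(x)-\xi_0(v)\to x-v-\gamma(v-x)^+\quad\text{uniformly on }\R_+ .
\end{equation}

\emph{Step 3: adding catastrophes.} Take $\lambda=\varepsilon$, $\sigma^2=2a$ and $\mu(x)=b(x)+\varepsilon\E[x-\Gamma(x)]$, where
\[
b(x)=b_0(x)-\varepsilon\gamma\beta(x)-M(x-x_3)^+
\]
and $M\ge1$ is chosen later. For small $\varepsilon$, the function $b$ is unimodal with mode $\varepsilon$, and $b\ge\frac14$ on $(0,x_3]$. It is concave if $\beta$ is linear. The diffusion part stays in $\R_+$ by Feller's test.

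The mean passage times are finite. Indeed, the convex function $f(x)=x+C((x-v)^+)^n$ satisfies $Lf\ge af''+bf'$. Given $y$, this is at least $\frac14$ on $(0,y]$ if first $n$ and then $C$ is chosen large. So Lemma \ref{lem:pot} applies. On $(0,x_3]$ we have $\xi'\le4$, and $\xi'$ does not depend on $M$ there.

On $(0,x_3]$ we can write $L=L_0+\varepsilon L_1$, where
\[
L_1f(x)=-\gamma\beta(x)f'(x)+\E\big[f(\Gamma(x))-f(x)+(x-\Gamma(x))f'(x)\big].
\]
With suprema over $(0,x_3]$, we have $\sup|L_1f|\le C_1\sup|f'|$ for a constant $C_1$ independent of $\varepsilon$. Let $g=L_1\xi_0$, and let $\xi_1$ be the potential of $g$ for the diffusion $L_0$. Then $|g|\le2C_1$ and $|\xi_1'|\le4C_1$ on $(0,x_3]$. On this interval,
\[
L(\xi_0-\varepsilon\xi_1)=1-\varepsilon^2L_1\xi_1=1+O(\varepsilon^2).
\]
Lemma \ref{lem:pot}(ii) and (iii) now give $\xi'=\xi_0'-\varepsilon\xi_1'+O(\varepsilon^2)$ uniformly on $(0,x_3]$.

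By \eqref{eq:put} and the bound preceding it, $g\to-\gamma F$ locally uniformly on $(v,x_3]$. On $[v,x_3]$ we have $\varepsilon\xi_1''+\xi_1'=g$, so
\[
\xi_1'(x)=e^{-(x-v)/\varepsilon}\xi_1'(v)+\int_v^x\varepsilon^{-1}e^{-(x-u)/\varepsilon}g(u)\,du\ \longrightarrow\ -\gamma F(x)
\]
uniformly on $[x_1,x_3]$. Altogether,
\[
\xi'=1+\varepsilon\gamma F+o(\varepsilon)\quad\text{uniformly on }[x_1,x_3].
\]
Fix $\varepsilon$ so small that \eqref{eq:bump} holds with $\xi'$ in place of $F$.

On $[x_3,\infty)$, the equation $L\xi=1$ and the monotonicity of $\xi$ give $\varepsilon\xi''\ge1-\mu\xi'$. Hence
\[
\xi'(x)\ge\xi'(x_3)\exp\Big(-\frac1\varepsilon\int_{x_3}^\infty\mu^+(u)\,du\Big),\qquad x\ge x_3.
\]
The integral tends to $0$ as $M\to\infty$. Fix $M$ so large that $\inf_{[x_2,\infty)}\xi'>\xi'(x_1)$. Since $\mu$ is eventually negative, $\xi''\ge1/\varepsilon$ eventually, and Assumption \ref{a:process} holds.

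\emph{Step 4: a gap in the supply curve.} Let $y_0$ be the largest minimum point of $\xi'$ on $[x_1,\infty)$, and take $A=\{y_0\}$. Then $y_0<x_2$. So $\xi$ is superlinear but not convex on $[y_0,\infty)$. Its convex minorant provides an affine function $l\le\xi$ on $[y_0,\infty)$ that touches $\xi$ at two points $y_1<y_2$ and nowhere between them.

We have $l(y_0)<\xi(y_0)$. Otherwise the slope of $l$ would be at most $\xi'(y_0)$, and $l$ could not touch $\xi$ to the right of $y_0$. The slope of $l$ is $\xi'(y_2)>0$. So there are $K,\rho>0$ with
\[
l(y)=\xi(y_0)+(y-y_0-K)/\rho .
\]
With this fixed cost, every threshold strategy satisfies $z(R)-k(R)\le\rho$. Equality holds exactly when its threshold $y$ is a contact point. In that case $z(R)=\rho+K/(\xi(y)-\xi(y_0))$, which is strictly decreasing in $y$.

Let $Q$ use the thresholds $y_1$ and $y_2$ alternately. By the renewal reward theorem, its rate $z^*$ lies strictly between those of $R(y_0,y_1)$ and $R(y_0,y_2)$, and $J(Q,p)=\rho+(p-1)z^*$. Thus, for every threshold strategy $R$,
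\begin{equation}\label{eq:gap}
z(R)-k(R)\le\rho,\quad\text{with strict inequality if }z(R)=z^* .
\end{equation}

\emph{Step 5: the price functions.} For the game, take $\varphi(z)=(1+z^*)/(1+z)$. Let $R$ be a threshold strategy with rate $z$, and let $p=\varphi(z)$. Then
\[
J(R,p)-J(Q,p)=(z-k(R)-\rho)+(\varphi(z)-1)(z-z^*).
\]
Both terms are nonpositive. The first is negative if $z=z^*$, and the second is negative otherwise. So $R$ is not an equilibrium, and (a) fails.

For the control problem, take $\varphi(z)=(1+z^*)^2/(1+z)$. Then $z^*$ is the unique maximum point of $z\varphi(z)-z$. By \eqref{eq:gap}, every threshold strategy $R$ with rate $z$ satisfies
\[
J(R,\varphi(z))=(z\varphi(z)-z)+(z-k(R))<(z^*\varphi(z^*)-z^*)+\rho=J(Q,\varphi(z^*)).
\]
So (b) fails as well.
\end{proof}

\section{Example}\label{sec:ex}

Consider logistic growth with proportional losses:
\[
\mu(x)=x(\alpha-\beta x),\qquad\sigma(x)=\varsigma x,\qquad\Gamma(x)=\Theta x,
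\]
where $\alpha,\beta,\varsigma>0$ and $\Theta$ is a random variable in $(0,1]$. Assume the persistence condition
\[
\eta:=\alpha-\varsigma^2/2+\lambda\E\log\Theta>0 .
\]
Then $b(x)=x(\alpha-\lambda\E[1-\Theta]-\beta x)$ is concave. It increases strictly near $0$, because $\log\Theta\le\Theta-1$. We have
\[
L\log x=\eta-\beta x,\qquad Lx^n=\psi(n)x^n-\beta nx^{n+1},\qquad
\psi(n)=\alpha n+\tfrac12\varsigma^2n(n-1)+\lambda\E[\Theta^n-1].
\]
The function $\psi$ is convex with $\psi(0)=0$ and $\psi'(0+)=\eta$, so $\psi(n)>0$ for $n\ge1$.

Given $y$, the function $f(x)=\log x+Cx^n$ is bounded above on $(0,y]$, and $Lf\ge\eta/2$ there for large $n$ and $C$. Hence $\E_xT_y<\infty$. The process $\log(X_t/X_0)-\int_0^t(\eta-\beta X_s)ds$ is a centred L\'evy process, so by Wald's identity the potential of $\eta-\beta x$ is $\log x$. Applying Lemma \ref{lem:pot}(ii) to the entire power series below and comparing coefficients, we obtain
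\[
\xi(x)=\text{const}+\frac1\eta\Big(\log x+\sum_{n=1}^\infty\frac{(n-1)!\,(\beta x)^n}{\psi(1)\cdots\psi(n)}\Big).
\]
Series of this kind occur in \cite{Patie}, and for $\Theta=1$ this is the formula used in \cite{CNS}.

The formula shows that $\xi$ is superlinear and that $\xi(0+)=-\infty$. So Theorems \ref{thm:game}, \ref{thm:control} and \ref{thm:comp} apply for every loss distribution with $\eta>0$, for a prescribed or a free restart level, and for every bounded, nondecreasing, concave $c\ge0$. For $c=0$, the series determines all quantities in \eqref{eq:eq} and \eqref{eq:foc}.

\appendix
\section{Solving the Auxiliary Control Problem}\label{app}

We prove Proposition \ref{prop:ver}. The main step is the bound
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\frac1t\,\E\Big[\int_0^tc(X^R_s)\,ds+qH_t-KN_t\Big]\le\rho(q)
\end{equation}
for all strategies $R$ and all $q\ge0$. The natural test function may be unbounded below at $0$, so we modify it there.

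Let $K'\in(0,K)$, and let $\rho'$ be defined like $\rho(q)$ with $K'$ in place of $K$. As a function of $K'>0$ this value is finite and convex, so $\rho'\to\rho(q)$ as $K'\uparrow K$. Put $W=\rho'\xi-G_c$. Since $\rho'\ge\bar c$, the function $W$ is nondecreasing. By the definition of $\rho'$,
\begin{equation}\label{eq:W}
W(y)-W(w)\ge q(y-w)-K',\qquad w\in A,\ y\ge w .
\end{equation}

Fix $\eta>\rho'$, and note that $c(0+)\le\bar c<\eta$. Choose $\delta>0$ with $q\delta\le K-K'$ and $c\le\eta$ on $(0,\delta]$, and such that either $\delta<\inf A$ or $\delta\in A$. For $\varepsilon<\delta/2$, let $\chi$ be continuous and nonincreasing, equal to $1$ on $(0,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. Put
\[
f=(\eta-c)(1-\chi),\qquad U=G_f .
\]
Then $LU=f\le\eta-c$. By Lemma \ref{lem:pot}(iii), $U$ is constant on $(0,\varepsilon]$ and nondecreasing on $(0,\delta]$. For $x\ge\delta$, Lemma \ref{lem:pot}(iv) gives $h_\chi(x)\le\langle\chi\rangle_{\delta/2,\delta}$, and this bound tends to $0$ with $\varepsilon$ by dominated convergence. For small $\varepsilon$ we therefore have
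\[
h_f\ge\eta-h_c-\eta h_\chi\ge\rho'-h_c\quad\text{on }[\delta,\infty),
\]
that is, $U'\ge W'$ there. So $U$ is nondecreasing and bounded below. Moreover,
\begin{equation}\label{eq:U}
U(y)-U(w)\ge q(y-w)-K,\qquad w\in A,\ y\ge w .
\end{equation}
For $w\ge\delta$ this follows from \eqref{eq:W}. For $w<\delta<y$ it follows from \eqref{eq:W} applied to the pair $(\delta,y)$. For $y\le\delta$ the right side is negative.

Let $x$ be the initial state. By It\^o's formula,
\[
U(X^R_t)-U(x)-\int_0^tf(X^R_s)\,ds+\sum_{\tau_n\le t}\big(U(x_n)-U(w_n)\big)
\]
is a local martingale starting at $0$. It is bounded below on bounded time intervals, so its expectation is at most $0$. With \eqref{eq:U} we obtain
\[
\E\Big[\int_0^tc(X^R_s)\,ds+qH_t-KN_t\Big]\le U(x)-\inf U+\eta t .
\]
Divide by $t$, and let $t\to\infty$, then $\eta\downarrow\rho'$, then $K'\uparrow K$. This proves \eqref{eq:limsup}. Evaluating the reward at price $p$ along times $t_n\to\infty$ with $\E H_{t_n}/t_n\to\kappa(R)$ gives \eqref{eq:dual}.

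The formulas for $\kappa$ and $J$ under $R(w,y)$ follow from the renewal reward theorem. For $R_\infty$, inequality \eqref{eq:dual} with $q=0$ gives $J(R_\infty,p)\le\bar c$. By the coupling in Lemma \ref{lem:pot}(iv), the uncontrolled stock dominates the stock under $R(w,y)$. Hence $J(R_\infty,p)\ge\langle c\rangle_{w,y}$, which tends to $\bar c$ as $y\to\infty$. \qed

\end{document}
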